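# Tight wavelet frames and nonlinear n-term approximation in $L_2(\mu)$ for an arbitrary measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We start from nonnegative refinable partitions of unity on a compact doubling metric space, such as B-splines or Courant elements. For every Borel probability measure $\mu$ we construct a Parseval frame of $L_2(\mu)$ consisting of continuous, locally supported wavelets with vanishing moments. Each wavelet is a combination of boundedly many products of two scaling functions. Thresholding in this frame attains, in $L_2(\mu)$, every power rate that best $n$-term approximation from the scaling functions attains in $L_q(\mu)$, for any $2<q\le\infty$. For $f\in L_q(\mu)$ it also matches the best $n$-term error in $L_2(\mu)$, up to an additive term that decays exponentially in the oversampling factor. On any set of $N$ points, $O(n\log(2N/n))$ frame terms do at least as well in least squares as the best $n$ scaling functions. No constant depends on $\mu$.

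**Key Words:** Tight frames, non-doubling measures, scattered data, multilevel expansions, best $n$-term approximation.

**AMS Subject Classification:** 41A15, 41A17, 41A25, 41A46, 42C15, 42C40.

## 1 Introduction

Wavelets reduce nonlinear approximation in a Hilbert space to sorting coefficients. On complicated geometries, however, suitable wavelets may not be at hand. This led Dahmen and Petrushev [7] to approximate directly from the scaling functions of a multiresolution analysis (MRA). Their "Push-the-Error" algorithm is driven by the refinement equation, and it attains all rates of best $n$-term approximation in the uniform norm.

Their analysis also requires local dual functionals and a quantitative form of local linear independence. These properties can be lost when B-splines are restricted to a rough domain, a fractal or a point cloud. Even where they hold, the expansions in [7] need not converge unconditionally, which weakens the estimates for thresholding [7, §6].

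Our goal is to show that, for least squares approximation, geometry is no obstruction to having wavelets. We describe the geometry by an arbitrary probability measure $\mu$. It may be singular, atomic or non-doubling, and its support may lie on or near an algebraic variety. We assume that the scaling functions form local partitions of unity with nonnegative refinement coefficients. There are three main steps.

(i) We turn the refinement equation into a Parseval frame of $L_2(\mu)$. For B-splines of order $r$, its elements are compactly supported $C^{r-2}$ splines. Apart from those on the coarsest level, they are orthogonal in $L_2(\mu)$ to all polynomials of coordinate degree less than $r$.

(ii) We reorganize this frame according to the mass of $\mu$. The new frame splits into generations with the cardinality, overlap and coefficient bounds of a classical spline wavelet basis on an interval (Theorem 3.2).

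(iii) We compare thresholding with the error $\sigma_n(f)_q$ of best $n$-term approximation from the scaling functions in $L_q(\mu)$. Let $T_kf$ retain the $k$ largest frame coefficients. For $2<q\le\infty$, $f\in L_q(\mu)$ and $n,t\in\mathbb N$ we prove
$$\|f-T_{cnt}f\|_2^2\le\sigma_n(f)_2^2+c_q2^{-t(1-2/q)}\|f\|_q^2 .$$
Moreover, for every $\gamma>0$, the estimate $\sigma_n(f)_q=O(n^{-\gamma})$ implies $\|f-T_nf\|_2=O(n^{-\gamma})$. The frame depends on $\mu$, but not on $f$, $n$, $q$ or $\gamma$.

*Discontinuous* wavelets adapted to general measures are well known. They include the unbalanced Haar bases [12], the bases of Alpert [1] and their weighted versions [15], and samplets [14]. For $n$-term approximation by local orthonormal systems, see [13].

For *continuous* wavelets, the constructions known to us restrict the measure or the number of vanishing moments. Cohen, Dahmen and DeVore [5] treat Lebesgue measure on domains satisfying geometric conditions. Auscher and Hytönen [2] treat doubling measures, with Hölder regularity and one vanishing moment. Chui, He and Stöckler [4] obtain tight spline frames with many vanishing moments for Lebesgue measure on an interval.

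The closest antecedent of step (i) is the local factorization of Charina and Stöckler [3], which gives tight frames with one vanishing moment for irregular MRAs with nonnegative masks. We combine this idea with local projectors, as in multilevel partition of unity methods [8]. Step (ii) adapts the dyadic rings of [6], the distinction between chains and branchings in [7], and the nested point sets behind skip quadtrees [11]. To our knowledge, continuous local tight frames with any prescribed number of vanishing moments are new for general $\mu$, as are the approximation estimates above.

The results have limitations. The error is always measured in $L_2(\mu)$. We obtain a frame rather than a basis. Taking products doubles the polynomial degree, and we do not bound the wavelets off the support of $\mu$. When the assumed rate is that of $\sigma_n(f)_2$, we lose a logarithm and need $f\in L_q(\mu)$ for some $q>2$. We do not know whether this loss in the rate can be avoided.

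Section 2 contains the assumptions and tools. The frames are introduced in Section 3, and thresholding is analyzed in Section 4. Section 5 proves the main result. An auxiliary lemma is proved in the appendix.

We write $\|\cdot\|_q$ for the norm of $L_q(\mu)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mu)$. Constants $c,c_0$ depend only on the number $\nu$ introduced below, unless further dependence is stated.

## 2 Preliminaries

### 2.1 Multiresolution analysis – basic assumptions

Let $\Omega$ be a compact metric space, with distance denoted by $|x-y|$. We write $B(x,\rho)$ for closed balls and
$$\mathcal R(x;\rho',\rho):=\{y\ne x:\ \rho'\le|x-y|\le\rho\},\qquad 0\le\rho'<\rho,$$
for rings. Thus $\rho'=0$ gives a punctured ball. Fix a positive $h_0\ge\operatorname{diam}\Omega$, and set $h_m:=2^{-m}h_0$ and $h_\infty:=0$.

For $m\ge0$, let $\{\phi_\theta\}_{\theta\in\Theta_m}$ be a finite family of nonzero continuous functions. As in [7], the index $\theta$ also denotes the support of $\phi_\theta$. We put $\Theta:=\bigcup_m\Theta_m$ and assume the following.

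**(a)** We have $\phi_\theta\ge0$, $\sum_{\theta\in\Theta_m}\phi_\theta=1$, and $\operatorname{diam}\theta\le h_m$ for $\theta\in\Theta_m$.

**(b)** For $\theta\in\Theta_m$,
$$\phi_\theta=\sum_{\eta\in\Theta_{m+1}}a_{\theta\eta}\phi_\eta,\qquad a_{\theta\eta}\ge0,\qquad\sum_{\theta\in\Theta_m}a_{\theta\eta}=1.\tag{2.1}$$

**(c)** Every ball of radius $h_m$ meets at most $\nu$ supports from $\Theta_m$. Every ball can be covered by $\nu$ balls of half its radius.

The last identity in (2.1) follows from (a) if each level is linearly independent on $\Omega$. We call $\eta$ a child of $\theta$ if $a_{\theta\eta}>0$. In that case $\eta\subset\theta$, so $\theta$ has at most $\nu^2$ children. The spaces $V_m:=\operatorname{span}\{\phi_\theta:\theta\in\Theta_m\}$ are nested and contain the constants.

Let $\Sigma_n$ be the set of linear combinations of at most $n$ scaling functions of arbitrary levels. Let $\Sigma_n^\times$ be the set of linear combinations of at most $n$ products $\phi_\theta\phi_{\theta'}$, where the two factors in each product have the same level. Throughout, $\mu$ is an arbitrary Borel probability measure on $\Omega$, and
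$$\sigma_n(f)_q:=\inf_{g\in\Sigma_n}\|f-g\|_q.$$

### 2.2 Examples

Dyadic tensor product B-splines of order $r\ge2$ on $[0,1]^d$ satisfy (a)–(c), with the maximum distance and $h_0=r$. In this case $\Sigma_n^\times$ consists of $C^{r-2}$ splines of coordinate degree at most $2r-2$. Courant elements on uniform refinements of a triangulated polygon or polyhedral surface are a second example.

The set on which one wishes to approximate enters only through $\mu$. For instance, $\mu$ may be normalized Lebesgue measure on any open subset of the cube, a measure on a fractal, or an *empirical measure* $N^{-1}\sum_{j=1}^N\delta_{z_j}$.

### 2.3 Points distributed according to $\mu$

For $G=B(x,\rho)$ with $\rho>0$, put $G^+:=B(x,2\rho)$. For $G=\mathcal R(x;\rho',\rho)$, put $G^+:=\mathcal R(x;\rho'/2,2\rho)$.

**Lemma 2.1.** *There is a sequence $x_1,x_2,\dots$ in $\Omega$ with the following property. Set $X_\ell:=\{x_1,\dots,x_{2^\ell}\}$ and $X_{-1}:=\emptyset$. If $\ell\ge0$ and $G$ is a ball or a ring with $X_{\ell-1}\cap G^+=\emptyset$, then*
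$$\mu(G)\le c2^{-\ell}\qquad\text{and}\qquad\#(X_\ell\cap G)\le c.$$

The points are quantiles of $\mu$ in a hierarchical ordering of $\Omega$. The proof is given in the appendix.

### 2.4 Local projectors

For $\theta\in\Theta_m$, let $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ refer to $L_2(\phi_\theta\mu)$. Let $H_\theta$ be the image of $V_m$ in this space, so that $\dim H_\theta\le\nu$. Denote the orthogonal projector onto $H_\theta$ by $P_\theta$.

For $u\in H_\theta$, the product $\phi_\theta u$ is well defined in $L_2(\mu)$. It has a representative in $\Sigma_\nu^\times$ supported in $\theta$. We define
$$Q_mf:=\sum_{\theta\in\Theta_m}\phi_\theta P_\theta f.$$
By (a),
$$\langle Q_mf,f\rangle=\sum_{\theta\in\Theta_m}\|P_\theta f\|_\theta^2=\|f\|_2^2-\sum_{\theta\in\Theta_m}\|f-P_\theta f\|_\theta^2.\tag{2.2}$$
Thus $Q_m$ is self-adjoint and $0\le Q_m\le I$. For continuous $f$, the last sum tends to zero, as one sees by comparing $P_\theta f$ with a constant. By density,
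$$\langle Q_mf,f\rangle\to\|f\|_2^2\qquad\text{for all }f\in L_2(\mu).\tag{2.3}$$

## 3 Tight frames

A countable family $\Psi$ is a *Parseval frame* if $\sum_{\psi\in\Psi}|\langle f,\psi\rangle|^2=\|f\|_2^2$ for all $f\in L_2(\mu)$. Then $\|\psi\|_2\le1$ and
$$f=\sum_{\psi\in\Psi}\langle f,\psi\rangle\psi,\qquad\Big\|\sum_{\psi\in\Psi}b_\psi\psi\Big\|_2\le\|b\|_{\ell_2}.\tag{3.1}$$

### 3.1 A frame from the refinement equation

Let $\theta\in\Theta_m$. Consider tuples $(u_\eta)$ indexed by the children of $\theta$, with $u_\eta\in H_\eta$ and squared norm $\sum_\eta a_{\theta\eta}\|u_\eta\|_\eta^2$. Within this space, let $C_\theta$ be the orthogonal complement of the tuples $(v,\dots,v)$, $v\in V_m$. Then $\dim C_\theta\le\nu^3$. Define
$$A_\theta f:=(P_\eta f-P_\theta f)_\eta.$$
For the coarsest level, put $C_*:=\bigoplus_{\theta\in\Theta_0}H_\theta$ and $A_*f:=(P_\theta f)_{\theta\in\Theta_0}$. Finally, form the orthogonal sum $\mathcal C:=C_*\oplus\bigoplus_{\theta\in\Theta}C_\theta$ and set $Af:=(A_*f,(A_\theta f)_\theta)$.

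**Theorem 3.1.** *The map $A:L_2(\mu)\to\mathcal C$ is an isometry. For $\theta\in\Theta_m$ and $u\in C_\theta$,*
$$A^*u=\sum_\eta a_{\theta\eta}\phi_\eta u_\eta.\tag{3.2}$$
*This function belongs to $\Sigma_c^\times$, is supported in $\theta$, and is orthogonal to $V_m$. Applying $A^*$ to orthonormal bases of $C_*$ and of all $C_\theta$ gives a Parseval frame of $L_2(\mu)$.*

**Proof.** By (2.1), the map $f\mapsto(f,\dots,f)$ embeds $L_2(\phi_\theta\mu)$ isometrically into $\bigoplus_\eta L_2(a_{\theta\eta}\phi_\eta\mu)$. The projection of this tuple onto $\bigoplus_\eta H_\eta$ is $(P_\eta f)_\eta$. Its projection onto the smaller space $\{(v,\dots,v):v\in V_m\}$ is $(P_\theta f)_\eta$. Hence $A_\theta f$ is its projection onto $C_\theta$.

This proves (3.2) and the stated properties. It also gives
$$\|A_\theta f\|^2=\sum_\eta a_{\theta\eta}\|P_\eta f\|_\eta^2-\|P_\theta f\|_\theta^2.$$
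Sum over $\theta\in\Theta_m$ and use $\sum_\theta a_{\theta\eta}=1$ to obtain
$$\sum_{\theta\in\Theta_m}\|A_\theta f\|^2=\langle(Q_{m+1}-Q_m)f,f\rangle.\tag{3.3}$$
Since $\|A_*f\|^2=\langle Q_0f,f\rangle$, summation over $m$ and (2.3) give $\|Af\|=\|f\|_2$. The frame property follows from $\langle f,A^*u\rangle=\langle Af,u\rangle$. $\square$

We shall use two further consequences of this proof. First,
$$A_\theta f=0\quad\text{if }\theta\in\Theta_m\text{ and }f\text{ agrees }\mu\text{-a.e. on }\theta\text{ with an element of }V_m.\tag{3.4}$$
Second, for a finite interval of levels $J=[a,b)$, let $A_Jf\in\mathcal C$ retain only the components $A_\theta f$ with level in $J$. Polarization of (3.3) yields
$$A^*A_J=Q_b-Q_a.\tag{3.5}$$

### 3.2 The balanced frame

The levels need not reflect the distribution of $\mu$. Near a heavy cluster, the mass can remain almost constant through arbitrarily many levels. Our main result replaces the levels by generations that follow the mass.

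**Theorem 3.2.** *Assume (a)–(c). For every Borel probability measure $\mu$ on $\Omega$, there is a Parseval frame $\Psi=\bigcup_{\ell\ge0}\Psi_\ell$ of $L_2(\mu)$ with the following properties.*

*(i) Every $\psi\in\Psi$ belongs to $\Sigma_c^\times$. With at most $c$ exceptions, each $\psi$ has a level $m$ such that $\operatorname{diam}\operatorname{supp}\psi\le4h_m$ and $\psi\perp V_m$.*

*(ii) We have $\#\Psi_\ell\le c2^\ell$.*

*(iii) Every scaling function is orthogonal to all but $c$ members of $\Psi_\ell$. At $\mu$-almost every point, at most $c$ members of $\Psi_\ell$ are nonzero.*

*(iv) For $2\le q\le\infty$ and $f\in L_q(\mu)$,*
$$\big\|(\langle f,\psi\rangle)_{\psi\in\Psi_\ell}\big\|_{\ell_q}\le c\,2^{-\ell(1/2-1/q)}\|f\|_q.$$

*(v) If $\mu$ is an empirical measure of $N$ points, then $\Psi_\ell=\emptyset$ for $2^\ell>cN$.*

*The constants depend only on $\nu$.*

The proof is postponed to Section 5.

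## 4 "Threshold" algorithm

### 4.1 Description of the algorithm

**Step 1.** (Decomposition) Compute $\langle f,\psi\rangle$ for $\psi\in\Psi$, where $\Psi$ is the frame of Theorem 3.2.

**Step 2.** (Selection) Choose a set $\Lambda$ of $k$ coefficients of largest modulus, or all coefficients if there are fewer, and return
$$T_kf:=\sum_{\psi\in\Lambda}\langle f,\psi\rangle\psi\in\Sigma_{ck}^\times.$$

By (3.1),
$$\|f-T_kf\|_2\le e_k(f):=\min_{\#\Lambda\le k}\Big(\sum_{\psi\notin\Lambda}|\langle f,\psi\rangle|^2\Big)^{1/2}.\tag{4.1}$$
It therefore suffices to estimate $e_k(f)$.

### 4.2 Error analysis

**Theorem 4.1.** *Let $2<q\le\infty$, $f\in L_q(\mu)$ and $n,t\in\mathbb N$. If $k\ge c_0nt$, then*
$$e_k(f)^2\le\sigma_n(f)_2^2+c_q\,2^{-t(1-2/q)}\|f\|_q^2,\tag{4.2}$$
*where $c_q$ depends only on $q$ and $\nu$. If $\mu$ is an empirical measure of $N$ points and $1\le n\le N$, then*
$$e_k(f)\le\sigma_n(f)_2\qquad\text{for }k\ge c_0n\log_2(2N/n).\tag{4.3}$$

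**Proof.** Fix $g\in\Sigma_n$, and let $\Lambda_\ell:=\{\psi\in\Psi_\ell:\langle g,\psi\rangle\ne0\}$. By Theorem 3.2 (ii) and (iii),
$$\#\Lambda_\ell\le c\min\{n,2^\ell\}.\tag{4.4}$$
Retain the sets $\Lambda_\ell$ with $\ell\le\ell_0:=\lceil\log_2n\rceil+t$. Together they have at most $c_0nt$ elements.

Outside $\bigcup_\ell\Lambda_\ell$, the coefficients of $f$ are those of $f-g$. Their squares sum to at most $\|f-g\|_2^2$. For the remaining discarded coefficients, Hölder's inequality and Theorem 3.2 (iv) give
$$\sum_{\ell>\ell_0}\sum_{\psi\in\Lambda_\ell}|\langle f,\psi\rangle|^2\le c\sum_{\ell>\ell_0}(n2^{-\ell})^{1-2/q}\|f\|_q^2\le c_q2^{-t(1-2/q)}\|f\|_q^2.$$
Taking the infimum over $g$ proves (4.2).

For an empirical measure, retain all the sets $\Lambda_\ell$. By (4.4) and Theorem 3.2 (v), they have at most $c_0n\log_2(2N/n)$ elements. $\square$

In particular, suppose that $f\in L_q(\mu)$ for some $q>2$ and $\sigma_n(f)_2=O(n^{-\gamma})$. Choosing $t$ proportional to $\log n$ gives $\|f-T_nf\|_2=O((\log n/n)^\gamma)$.

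**Remark 4.2.** The additive term in (4.2) cannot be omitted for any Parseval frame, even for the hat functions and Lebesgue measure on $[0,1]$. Otherwise each $\phi_\theta$ would have at most $k$ nonzero coefficients, with $k$ fixed. Testing with small hats shows that at most $k$ frame elements are nonzero at any common Lebesgue point $x$. By (3.1), for almost every $x$ and all $\theta$,
$$\phi_\theta(x)\le\|\phi_\theta\|_2\Big(\sum_\psi\psi(x)^2\Big)^{1/2},$$
and the last factor is finite. This is impossible, since there are arbitrarily small $\theta$ with $\phi_\theta(x)\ge1/2$.

The next result has no logarithmic loss. It is a counterpart of [7, Theorems 5.7 and 5.9].

**Theorem 4.3.** *Let $2<q\le\infty$, $0<\tau\le1$ and $\beta:=1/\tau-1/2$. The Bernstein estimate*
$$\big\|(\langle g,\psi\rangle)_{\psi\in\Psi}\big\|_{\ell_\tau}\le cn^\beta\|g\|_q,\qquad g\in\Sigma_n,\tag{4.5}$$
*holds with $c=c(\nu,q,\tau)$. Consequently, for $\gamma>0$, $0<s\le\infty$ and $f\in L_q(\mu)$,*
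$$\Big(\sum_{n\ge1}\frac{(n^\gamma\|f-T_nf\|_2)^s}{n}\Big)^{1/s}\le c\|f\|_q+c\Big(\sum_{n\ge1}\frac{(n^\gamma\sigma_n(f)_q)^s}{n}\Big)^{1/s},\tag{4.6}$$
*with suprema if $s=\infty$, and with $c=c(\nu,q,\gamma,s)$.*

**Proof.** By (4.4), Hölder's inequality and Theorem 3.2 (iv),
$$\sum_{\psi\in\Psi}|\langle g,\psi\rangle|^\tau\le c\|g\|_q^\tau\sum_{\ell\ge0}\min\{n,2^\ell\}^{1-\tau/q}\,2^{-\ell\tau(1/2-1/q)}.$$
The terms increase geometrically for $2^\ell\le n$ and then decrease geometrically. Their sum is at most $cn^{1-\tau/2}$, which proves (4.5).

Choose $g_j\in\Sigma_{2^j}$ with $\|f-g_j\|_q\le\sigma_{2^j}(f)_q+\varepsilon$, and put $g_{-1}:=0$. Removing the $k$ largest entries of a sequence $b$ leaves a sequence of $\ell_2$ norm at most $k^{-\beta}\|b\|_{\ell_\tau}$. Hence
$$e_{2^M}(f)\le\|f-g_M\|_2+2^{-M\beta}\big\|(\langle g_M,\psi\rangle)_\psi\big\|_{\ell_\tau}.$$
Apply (4.5) to the differences $g_j-g_{j-1}$, use the $\tau$-triangle inequality, and let $\varepsilon\to0$. We obtain
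$$e_{2^M}(f)\le c2^{-M\beta}\Big(\|f\|_q^\tau+\sum_{j=0}^M\big(2^{j\beta}\sigma_{2^j}(f)_q\big)^\tau\Big)^{1/\tau}.$$
Choose $\tau$ so that $\beta>\gamma$. Now (4.6) follows from (4.1) and the discrete Hardy inequality [9, Chapter 2, Lemma 3.4]. $\square$

Thus every power rate of $n$-term approximation in the uniform norm on $\Omega$ is attained by thresholding in $L_2(\mu)$, for every $\mu$. This applies in particular to the B-spaces that [7] associates with the uniform norm, for which there is a direct proof.

**Corollary 4.4.** *Let $\alpha\ge1$, $\tau=1/\alpha$, and $f=\sum_\theta b_\theta\phi_\theta$ with $b\in\ell_\tau$. Then*
$$\|f-T_nf\|_2\le c(\nu,\alpha)\,n^{-\alpha}\|b\|_{\ell_\tau}.$$

**Proof.** Theorem 3.2 (iii) and (iv), with $q=\infty$, give
$$\sum_{\psi\in\Psi_\ell}|\langle f,\psi\rangle|^\tau\le c2^{-\ell\tau/2}\|b\|_{\ell_\tau}^\tau.$$
Retain all generations $\ell\le M$ and the $2^M$ largest remaining coefficients. This uses at most $c2^M$ terms, with tail at most $c2^{-M(\alpha-1/2)}2^{-M/2}\|b\|_{\ell_\tau}$. For bounded $n$, use $e_n(f)\le\|f\|_2\le\|b\|_{\ell_\tau}$. $\square$

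### 4.3 Practical aspects

Let $\mu$ be the empirical measure of arbitrary points $z_1,\dots,z_N$. By Theorem 3.2, the frame has $K\le cN$ elements, and the matrix $(\psi(z_j))$ has at most $cN\log(2N)$ nonzero entries. Once this matrix has been tabulated, decomposition and evaluation at the data points cost $O(N\log(2N))$ operations. No separation or unisolvence of the points is required.

Suppose now that we observe $Y_j=f(z_j)+\xi_j$, with independent centered Gaussian errors of variance $\varsigma^2$. Obtain $\hat b_\psi$ by soft thresholding $N^{-1}\sum_jY_j\psi(z_j)$ at $\varsigma\|\psi\|_2\sqrt{2\log K/N}$. Put $\hat f:=\sum_\psi\hat b_\psi\psi$.

**Corollary 4.5.** *For every choice of the points and every $f$,*
$$\mathbb E\|f-\hat f\|_2^2\le c\log(2N)\min_{1\le n\le N}\Big(\sigma_n(f)_2^2+\varsigma^2\frac nN\log\frac{2N}n\Big).$$

**Proof.** Soft thresholding a Gaussian variable of mean $b$ and variance $v$ at $\sqrt{2v\log K}$ has mean squared error at most $(1+2\log K)(v/K+\min\{b^2,v\})$; see [10]. Here $b=\langle f,\psi\rangle$ and $v\le\varsigma^2/N$. Summing and using (3.1), we bound the risk by
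$$(1+2\log K)\big((k+1)\varsigma^2/N+e_k(f)^2\big)$$
for any $k$. Apply (4.3). $\square$

## 5 Proof of the main result

We prove Theorem 3.2 by choosing a different orthonormal system in $\mathcal C$. Near the points of Lemma 2.1, we combine long runs of levels. Identity (3.5) ensures that the resulting wavelets still have boundedly many terms.

### 5.1 Chains

Let $\delta_i:=\min_{j<i}|x_i-x_j|$, with $\delta_1:=\infty$. We ignore indices with $\delta_i=0$. Let $a_i$ be the least $m\ge0$ such that $9h_m<\delta_i$. The $i$-th *chain* consists of the sets
$$\Theta_m^i:=\{\theta\in\Theta_m:\theta\cap B(x_i,h_m)\ne\emptyset\},\qquad m\ge a_i.$$
Distinct chains are disjoint. Indeed, if $j<i$ and $\theta\in\Theta_m^j\cap\Theta_m^i$, then $|x_i-x_j|\le3h_m<\delta_i$, a contradiction. We call $\theta$ *loose* if it belongs to no chain.

**Lemma 5.1.** *Suppose that $X_\ell$ meets $B(y,h_m/4)$ but misses $\mathcal R(y;h_m/4,10h_m)$. Then no $\theta\in\Theta_m$ with $\operatorname{dist}(y,\theta)\le h_m/2$ is loose.*

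**Proof.** Let $x_i$ be the first point of the sequence in $B(y,h_m/4)$. All earlier points belong to $X_\ell$, so their distance from $y$ exceeds $10h_m$. Hence $\delta_i>9h_m$ and $m\ge a_i$. Since $\operatorname{dist}(x_i,\theta)\le3h_m/4$, we have $\theta\in\Theta_m^i$. $\square$

For an interval of levels $J=[a,b)$, where $a_i\le a<b\le\infty$, put
$$\mathcal C_J^i:=\bigoplus_{m\in J}\bigoplus_{\theta\in\Theta_m^i}C_\theta.$$
If $b<\infty$, define
$$W_J^i:=\{A_Jf:\ f\in L_2(\mu),\ f=0\text{ outside }B(x_i,h_b)\}\subset\mathcal C_J^i.$$
If $b=\infty$, put $W_J^i:=\{0\}$.

For finite $b$, (2.2) and (3.3) give $\|A_Jf\|^2\le\sum_{\eta\in\Theta_b}\|P_\eta f\|_\eta^2$. Only the supports meeting $B(x_i,h_b)$ contribute when $f$ vanishes outside this ball. Therefore
$$\dim W_J^i\le\nu^2.\tag{5.1}$$
For the same functions $f$, each of $Q_af$ and $Q_bf$ has at most $\nu$ nonzero local terms. By (3.5),
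$$A^*W_J^i\subset\Sigma_c^\times,\quad\text{with supports in }B(x_i,2h_a).\tag{5.2}$$
Finally, the balls $B(x_i,h_b)$ decrease with $b$. Thus, for $J'\subset J$,
$$\text{the orthogonal projector onto }\mathcal C_{J'}^i\text{ maps }W_J^i\text{ into }W_{J'}^i.\tag{5.3}$$

### 5.2 Construction of the frame

Call a level $m\ge a_i$ of chain $i$ *$\ell$-marked* if $X_\ell$ meets $\mathcal R(x_i;h_m/4,9h_m)$. Each point marks at most six levels of a given chain, and a marked level stays marked as $\ell$ increases. If $i>2^\ell$, no level is $\ell$-marked, because $\delta_i>9h_{a_i}$.

An *$\ell$-segment* is a maximal interval of levels $m\ge a_i$ that are not $\ell$-marked. For such a segment $[a,b)$,
$$X_\ell\cap\mathcal R(x_i;h_b/2,9h_a)=\emptyset.\tag{5.4}$$
Define
$$F_i^\ell:=\bigoplus_{m\ \ell\text{-marked}}\mathcal C_{\{m\}}^i\ \oplus\bigoplus_{J\ \ell\text{-segment}}W_J^i.$$
Then $F_i^{-1}=\{0\}$, and $F_i^{\ell-1}\subset F_i^\ell$ by (5.3).

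We introduce mutually orthogonal spaces $E_\lambda\subset\mathcal C$, indexed by *groups* $\lambda$ of three kinds.

* The root group has generation $0$ and $E_\lambda:=C_*$.
* A loose $\theta\in\Theta_m$ is a group with $E_\theta:=C_\theta$. Its generation is the least $\ell$ for which $\operatorname{dist}(X_\ell,\theta)\le h_m/2$. If there is no such $\ell$, we omit $\theta$.
* A pair $\lambda=(i,J)$ is a chain group of generation $\ell$ if $J$ is an $(\ell-1)$-segment of chain $i$ containing an $\ell$-marked level. We put $E_\lambda:=(F_i^\ell\cap\mathcal C_J^i)\ominus W_J^i$.

The chain groups of generation $\ell$ in chain $i$ span $F_i^\ell\ominus F_i^{\ell-1}$.

Choose an orthonormal basis in each $E_\lambda$. Let $\Psi_\ell$ consist of the images under $A^*$ of the basis vectors from generation $\ell$, omitting those images that vanish in $L_2(\mu)$. Denote the orthogonal projector onto $E_\lambda$ by $\Pi_\lambda$.

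We next record two estimates for the mass. Suppose $\theta\in\Theta_m$ and $\operatorname{dist}(X_{\ell-1},\theta)>h_m/2$. Cover $\theta$ by boundedly many balls of radius $h_m/4$ centered in $\theta$. Lemma 2.1 gives
$$\mu(\theta)\le c2^{-\ell}.\tag{5.5}$$
For an $(\ell-1)$-segment $J=[a,b)$, put $G_J:=\mathcal R(x_i;h_b,4h_a)$. By (5.4) and Lemma 2.1,
$$\mu(G_J)\le c2^{-\ell},\qquad\#(X_\ell\cap G_J)\le c.\tag{5.6}$$

**Lemma 5.2.** *Let $J=[a,b)$ be a segment of chain $i$, and let $\Pi$ be the orthogonal projector onto $\mathcal C_J^i\ominus W_J^i$. Set*
$$R_J:=\begin{cases}B(x_i,2h_a)\setminus B(x_i,h_b),&b<\infty,\\ B(x_i,2h_a),&b=\infty.\end{cases}$$
*Then $\|\Pi Af\|\le\|f\|_{L_2(R_J,\mu)}$, and $\Pi A$ annihilates $V_a$. If $\mu(G_J)=0$, then $\Pi A=0$.*

**Proof.** The part of $f$ outside $B(x_i,2h_a)$ has no component in $\mathcal C_J^i$. If $b<\infty$, the part inside $B(x_i,h_b)$ has its component in $W_J^i$. Thus $\Pi Af=\Pi A(f\chi_{R_J})$, which proves the inequality. The assertion about $V_a$ follows from (3.4).

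Suppose $\mu(G_J)=0$. For finite $b$, we have $\mu(R_J)=0$. For $b=\infty$, every function is almost everywhere constant on $R_J$, and constants are annihilated. $\square$

**Lemma 5.3.** *The family $\Psi$ is a Parseval frame, $\dim E_\lambda\le c$, and Theorem 3.2 (i) holds.*

**Proof.** For the frame property, it suffices to show that $Af\in\bigoplus_\lambda E_\lambda$.

An omitted loose support has measure zero by (5.5), so it contributes nothing. In chain $i$, a level that is eventually marked lies fully in some $F_i^\ell$. Every other level belongs to a maximal interval $J$ of levels that are never marked. This interval is an $\ell$-segment for all large $\ell$. Hence $\mu(G_J)=0$ by (5.6). By Lemma 5.2, the component of $Af$ in $\mathcal C_J^i$ lies in $W_J^i$, which is contained in $F_i^\ell$ for large $\ell$. This proves the frame property.

For the root and the loose groups, the remaining assertions follow from §2.4 and Theorem 3.1. Consider a chain group $(i,[a,b))$ of generation $\ell$. For $a+2\le m\le b-2$, the ring $\mathcal R(x_i;h_m/4,9h_m)$ is contained in $G_J$. By (5.6), only boundedly many levels of $J$ are therefore $\ell$-marked.

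It follows that $F_i^\ell\cap\mathcal C_J^i$ is a sum of boundedly many spaces $\mathcal C_{\{m\}}^i$ and $W_{J'}^i$. By (5.1), (5.2) and (3.2), its dimension is bounded, and its image under $A^*$ lies in $\Sigma_c^\times$, with supports in $B(x_i,2h_a)$. Orthogonality to $V_a$ follows from (3.4). $\square$

### 5.3 Counting the groups

**Lemma 5.4.** *There are at most $c2^\ell$ groups of generation at most $\ell$.*

**Proof.** Call $\theta\in\Theta_m$ *separating* if there are $y,y'\in X_\ell$ with
$$\operatorname{dist}(y,\theta)\le h_m/2,\qquad h_m/4\le|y-y'|\le10h_m.$$
A loose group of generation at most $\ell$ is separating by Lemma 5.1. For a chain group $(i,J)$ of generation at most $\ell$, choose a level $m\in J$ first marked in that generation, and a support $\theta\in\Theta_m^i$ containing $x_i$. Since $x_i\in X_\ell$, this support is separating. Different groups give different supports, so it suffices to count separating supports.

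Take a minimum spanning tree of $X_\ell$, and denote the length of an edge $e$ by $|e|$. Every edge on the path from $y$ to $y'$ has length at most $|y-y'|\le10h_m$, since otherwise the tree could be shortened. Follow this path until it first reaches distance at least $h_m/4$ from $y$. The edges traversed have total length at least $h_m/4$, and each has an endpoint within $h_m$ of $\theta$. Consequently,
$$1\le4\sum_e\frac{|e|}{h_m},$$
where the sum is over edges of length at most $10h_m$ with an endpoint within $h_m$ of $\theta$.

Sum this inequality over all separating supports. A given edge occurs for at most $2\nu$ supports on each level, and $\sum_{m:\,10h_m\ge|e|}|e|/h_m\le20$. The number of separating supports is thus at most $160\nu\,\#X_\ell$. $\square$

We also need a local count. For $y\in\Omega$ and $\rho\ge0$, say that a group is *close to $(y,\rho)$* in the following cases:

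* it is the root group;
* it is a loose $\theta\in\Theta_m$ with $\operatorname{dist}(y,\theta)\le\rho\le h_m/2$;
* it is a chain group $(i,[a,b))$ with $h_b\le D_i\le3h_a$, where $D_i:=|y-x_i|+\rho$.

**Lemma 5.5.** *At most $c$ groups of a given generation $\ell$ are close to $(y,\rho)$.*

**Proof.** *Loose groups.* Each level contributes at most $\nu$ groups. Discard the level, if any, for which $h_m/4<\rho\le h_m/2$. For a remaining close group $\theta\in\Theta_m$, we have $\operatorname{dist}(y,\theta)\le h_m/4$. The definition of its generation shows that $X_{\ell-1}$ misses $B(y,h_m/4)$ and that $X_\ell$ meets $B(y,2h_m)$.

Let $m_0$ be the least such level. By Lemma 2.1, $X_\ell\cap B(y,h_{m_0}/8)$ has at most $c$ points. Therefore $X_\ell$ misses $\mathcal R(y;h_m/4,10h_m)$ for all but boundedly many $m\ge m_0$. At any of these nonexceptional levels, a close group would force $X_\ell$ to meet $B(y,h_m/4)$. Lemma 5.1 would then show that it is not loose. Thus only boundedly many levels contribute.

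*Chain groups with $x_i\notin X_{\ell-1}$.* Here $x_i\in X_\ell$ and $J=[a_i,\infty)$, so each such chain has at most one group of generation $\ell$. Among the close groups of this type, choose one with least $a_i$, and call this level $a$. All their points lie in $B(y,3h_a)$. Moreover,
$$B(y,6h_a)\subset B(x_i,9h_a),$$
and the latter ball misses $X_{\ell-1}$. Lemma 2.1 bounds their number by $c$.

*Chain groups with $x_i\in X_{\ell-1}$.* Let $x'$ be a point of $X_{\ell-1}$ nearest to $y$, and put $D:=|y-x'|+\rho$. For a close group $(i,[a,b))$, we have $|x'-x_i|\le2|y-x_i|\le6h_a$. By (5.4), applied to $X_{\ell-1}$, it follows that $|x'-x_i|\le h_b/2\le D_i/2$. Hence
$$D\le D_i\le2D.$$
If two chains $j<i$ both contained close groups of this type, then
$$|x_i-x_j|\le D_i+D_j\le3D_i\le9h_{a_i}<\delta_i,$$
which is impossible. So only one chain contributes.

If $D_i=0$, only its infinite segment can be close. Otherwise, let $m$ be the largest level with $D_i\le3h_m$. A close segment satisfies $a\le m$ and $b\ge m-1$, so it contains one of $m-2,m-1,m$. There are at most three such segments. $\square$

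### 5.4 Completion of the proof of Theorem 3.2

Assertions (i) and (ii) follow from Lemmas 5.3 and 5.4.

*Proof of (iii).* Fix $\zeta\in\Theta_k$ and $y\in\zeta$. We claim that $\Pi_\lambda A\phi_\zeta\ne0$ implies that $\lambda$ is close to $(y,h_k)$.

For a loose $\theta\in\Theta_m$, (3.4) forces $m<k$ and $\theta\cap\zeta\ne\emptyset$, which is sufficient. For a chain group $(i,[a,b))$, Lemma 5.2 forces $a<k$ and $\zeta\cap R_J\ne\emptyset$. Thus
$$h_b\le|y-x_i|+h_k\le2h_a+2h_k\le3h_a.$$
This proves the claim, and Lemma 5.5 gives the first part of (iii).

Set $R_\lambda:=\Omega$ for the root, $R_\lambda:=\theta$ for a loose group, and $R_\lambda:=R_J$ for a chain group. In every case,
$$\|\Pi_\lambda Af\|\le\|f\|_{L_2(R_\lambda,\mu)}.\tag{5.14}$$
The wavelets of group $\lambda$ therefore vanish almost everywhere outside $R_\lambda$. If $y\in R_\lambda$, then $\lambda$ is close to $(y,0)$. By Lemma 5.5, the sets $R_\lambda$ of any one generation have bounded overlap. This completes (iii).

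*Proof of (iv).* We show that every group of generation $\ell$ satisfies
$$\|\Pi_\lambda Af\|\le c2^{-\ell(1/2-1/q)}\|f\|_{L_q(R_\lambda,\mu)}.\tag{5.15}$$
If $\mu(R_\lambda)\le c2^{-\ell}$, this follows from (5.14) and Hölder's inequality. By (5.5) and (5.6), this covers every group except an infinite segment whose center satisfies $\mu(\{x_i\})>2^{-\ell}$.

In the exceptional case,
$$|f(x_i)|\le2^{\ell/q}\|f\|_{L_q(R_\lambda,\mu)}.$$
Subtract the constant $f(x_i)$, which is annihilated by $\Pi_\lambda A$. Since $R_\lambda\setminus\{x_i\}\subset G_J$, (5.6) and (5.14) give
$$\|\Pi_\lambda Af\|\le\|f\|_{L_2(R_\lambda\setminus\{x_i\},\mu)}+c2^{-\ell/2}|f(x_i)|.$$
Hölder's inequality again yields (5.15).

For $q\ge2$, the $\ell_q$ norm of the coefficients in group $\lambda$ is at most $\|\Pi_\lambda Af\|$. Thus (iv) follows from (5.15) and the bounded overlap of the sets $R_\lambda$.

*Proof of (v).* For an empirical measure, a set of mass less than $1/N$ has mass zero. If $2^\ell>cN$, then (5.5), (5.6) and Lemma 5.2 show that $\Pi_\lambda A=0$ for every group of generation $\ell$. Hence $\Psi_\ell$ is empty. $\square$

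## 6 Appendix

**Proof of Lemma 2.1.** Let $Z_m\subset\Omega$ be a maximal set with mutual distances greater than $h_m$. Then $Z_0$ is a single point. Assign to each point of $Z_{m+1}$ a parent in $Z_m$ within distance $h_m$. This defines a locally finite rooted tree.

Let $\mathcal B$ be the compact space of its infinite branches $(z_m)_{m\ge0}$. The map $\pi((z_m)):=\lim z_m$ is continuous, and
$$|\pi((z_m))-z_k|\le2h_k.\tag{A.1}$$
It is also onto. Indeed, given $x$, choose a point of $Z_m$ within $h_m$ of $x$. Its ancestor at level $k$ is within $2h_k$ of $x$. Letting $m\to\infty$ and applying König's lemma gives a branch converging to $x$. Consequently, $\mu$ is the image under $\pi$ of a Borel probability measure $\tilde\mu$ on $\mathcal B$.

Order the children of each vertex. With the lexicographic order, $\mathcal B$ is order-homeomorphic to a compact subset of $\mathbb R$. Let $\omega:(0,1]\to\mathcal B$ be the nondecreasing quantile function of $\tilde\mu$, and put $\Gamma:=\pi\circ\omega$. Then $\Gamma$ maps Lebesgue measure to $\mu$. For every vertex $z$, the set
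$$I_z:=\{t\in(0,1]:\omega(t)\text{ passes through }z\}$$
is an interval, possibly empty or degenerate.

Choose $t_1,t_2,\dots$ so that $t_1,\dots,t_{2^\ell}$ enumerate $2^{-\ell}\mathbb Z\cap(0,1]$ for every $\ell$. Set $x_i:=\Gamma(t_i)$.

Let $G$ be a ball, or a ring with $\rho'>0$, centered at $x$. We construct a union $I$ of at most $c$ intervals such that
$$\Gamma^{-1}(G)\subset I\subset\Gamma^{-1}(G^+).\tag{A.2}$$
Let $m$ be the least level with $4h_m\le\rho$. Take the union of the $I_z$ with $z\in Z_m$ and $|z-x|\le\rho+2h_m$. For a ring, let $m'$ be the least level with $8h_{m'}\le\rho'$, and remove the $I_z$ with $z\in Z_{m'}$ and $|z-x|<\rho'/2+2h_{m'}$. By (c), only boundedly many vertices are involved. Both inclusions in (A.2) follow from (A.1).

The lemma is trivial for $\ell=0$. If $\ell\ge1$ and $X_{\ell-1}$ misses $G^+$, then $I$ contains no multiple of $2^{1-\ell}$. Each of its intervals therefore has length at most $2^{1-\ell}$ and contains at most one multiple of $2^{-\ell}$. Both assertions follow from (A.2). The constants are independent of $\rho'$, so letting $\rho'\to0$ proves the assertions for punctured balls as well. $\square$
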